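\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bD{\mathbf{D}}\def\bF{\mathbf{F}}
\def\bG{\mathbf{G}}\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}\def\bM{\mathbf{M}}
\def\bN{\mathbf{N}}\def\bO{\mathbf{O}}\def\bP{\mathbf{P}}\def\bR{\mathbf{R}}
\def\bS{\mathbf{S}}\def\bV{\mathbf{V}}\def\bW{\mathbf{W}}\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\ba{\mathbf{a}}\def\bc{\mathbf{c}}\def\be{\mathbf{e}}\def\bff{\mathbf{f}}
\def\bg{\mathbf{g}}\def\bp{\mathbf{p}}\def\bq{\mathbf{q}}\def\br{\mathbf{r}}
\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bw{\mathbf{w}}\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}\def\bz{\mathbf{z}}
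\def\bPhi{\boldsymbol{\Phi}}\def\bPsi{\boldsymbol{\Psi}}\def\bxi{\boldsymbol{\xi}}
\def\xo{\mathbf{x}^{\mathrm{opt}}}\def\R{\mathbb{R}}\def\E{\mathbb{E}}
\def\cE{\mathcal{E}}\def\cU{\mathcal{U}}\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}
\def\cI{\mathcal{I}}\def\eps{\varepsilon}\def\Fr{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\ran}{range}

\title{One-Bit Unrolling Beyond Contraction:\\
Depth Logarithmic in the Condition Number of a Fixed Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How deep must an unrolled network be if every weight is $\pm\lambda$ for one
global scale $\lambda$? We study this question for noiseless inverse problems in
exact arithmetic. The weights are chosen for a fixed $m\times n$ sensing matrix
and a fixed support of size $s$, with restricted condition number $\kappa$. The
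existing guarantee for this architecture requires every layer to be a
contraction, and we show that this can force $\kappa/4$ layers. Expanding layers
are exponentially more efficient. With them, $\mathcal O(s\log(mn\kappa/\eps))$
layers reach relative error $\eps$ for every matrix. If the columns have unit
norm and the spectral norm is bounded, $\mathcal O(\log(\kappa/\eps))$ layers
suffice in every dimension. Conversely, for $s\ge2$ and $\kappa\ge(3s)^{16}$, we
give an $s\times s$ matrix on which relative error $1/2$ needs
$\frac{1}{12}s\log\kappa$ layers, whatever the scale, thresholds and damping. In
this range the worst-case depth for square problems at constant accuracy is
therefore $\Theta(s\log\kappa)$.
\end{abstract}

\section{Introduction}
A Deep Unrolled Network (DUN) turns the iterations of a solver into layers with
trainable weights \cite{gregor,chen}. Eamaz, Yeganegi and Soltanalian
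\cite{eamaz} compress such networks by storing one sign per weight and a single
real scale for the whole model. Their experiments indicate that additional layers
recover the accuracy lost to binarization. We ask how many layers this takes.

The question is sharpest for an ill-conditioned operator. If the operator and the
support are fixed, one real-valued layer solves the noiseless problem, because it
can store an inverse. That inverse applies very different gains in different
directions. In a one-bit network all weights have the same magnitude, so depth
has to produce these gains.

The convergence analysis of \cite{eamaz} assumes that the linear part of each
layer has spectral norm below one on the support. Dense binary weights with this
property are obtained there only by damping the iteration with a factor
$\delta<1$, which leaves an error floor in the bound. For $\delta=1$, existence is
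shown for diagonal weights. This is gradient descent, whose depth is linear in
the condition number.

Other work trades depth for precision in different models. Soltanalian
\cite{solt} proves an $\mathcal O(1/K)$ approximation rate, sharp for certain
targets, for $K$ low-bit residual steps that share a fixed time horizon. Our steps
do not shrink as $K$ grows, so that converse does not apply here. Ou, Schenkel and
B\"olcskei \cite{ou} lower the weight precision of ReLU networks by deepening
them, with a free choice of architecture. A DUN has no spare neurons, and its
weights act only on the residual. In control theory, time-varying output feedback
can drive a known system to zero in finite time \cite{weiss}, using unrestricted
real gains.

\subsection{Motivations and Contributions}
We determine how far the guarantee of \cite{eamaz} can be improved when the
sensing matrix is fixed, as it is in \cite{chen} and in the experiments of
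\cite{eamaz}. Measurements are noiseless, arithmetic is exact, and the weights may
depend on the matrix and the support. Our contributions are:\\
\textbf{1) Logarithmic depth for every operator.}
Dense one-bit weights with one scale and $\delta=1$ reach relative error $\eps$ in
$\mathcal O(s\log(mn\kappa/\eps))$ layers, provided only that the operator is
injective on the support (Theorem~\ref{thm:all}).\\
\textbf{2) Dimension-free depth for normalized operators.}
If the columns have unit norm and the spectral norm is bounded,
$\mathcal O(\log(\kappa/\eps))$ layers suffice, with a scale that depends on
neither $\kappa$ nor $\eps$ (Theorem~\ref{thm:free}). No randomness or incoherence
of the matrix is assumed.\\
\textbf{3) A matching lower bound.}
For $s\ge2$ and $\kappa\ge(3s)^{16}$, an explicit positive definite matrix needs
$\frac1{12}s\log\kappa$ layers for relative error $1/2$. This holds for every real
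scale, all thresholds and every $\delta$ (Theorem~\ref{thm:lower}).\\
\textbf{4) Contraction has an exponential cost.}
On some problems, networks that satisfy the spectral condition of \cite{eamaz}
need $\kappa/4$ layers for relative error $1/2$, while other one-bit networks need
only $\mathcal O(\log\kappa)$ (Proposition~\ref{prop:contract}).

\emph{Notation:} Vectors and matrices are set in bold. We write $\|\cdot\|$ for
the Euclidean and spectral norms, $\|\cdot\|_\Fr$ for the Frobenius norm, $\bA^+$
for the pseudoinverse, $\be_i$ for a coordinate vector and $\mathbf 1$ for the
all-ones vector. A sign vector or sign matrix has entries $\pm1$, and the sign of
$0$ is $+1$. Soft thresholding is
$\operatorname{ST}_\theta(x)=\operatorname{sign}(x)\max\{|x|-\theta,0\}$, and hard
thresholding is $\operatorname{HT}_\theta(x)=x\,\mathbb I_{|x|>\theta}$. Both act
entrywise. Logarithms are natural, and $c,C>0$ are absolute constants that may
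change from line to line.

\section{One-Bit Unrolling for a Fixed Operator}
Let $\bA\in\R^{m\times n}$ be injective on a subspace $\cE\subseteq\R^n$ of
dimension $s\ge1$, such as the vectors with a given support. We observe
$\by=\bA\xo$ with $\xo\in\cE$. The one-bit DUN of \cite{eamaz} starts from
$\bx_0=\mathbf0$ and computes
\begin{equation}\label{eq:net}
\bx_k=\mathcal H_{\theta_k}\bigl(\delta\bx_{k-1}-\bW_k^\top(\bA\bx_{k-1}-\by)\bigr),
\qquad \bW_k\in\{-\lambda,\lambda\}^{m\times n},\quad 1\le k\le K,
\end{equation}
where $\mathcal H$ is ST or HT, $\theta_k\ge0$, $\delta\in(0,1]$ and $\lambda>0$.
The sparse quadratic program of \cite{eamaz}, with data $(\mathbf Q,\mathbf b)$ and
support $\mathcal S$, is the case $\bA=\mathbf Q[\mathcal S,:]$ and
$\by=\mathbf b[\mathcal S]$.

\begin{definition}
The network is \emph{$\eps$-accurate} if $\|\bx_K-\xo\|\le\eps\|\xo\|$ for all
$\xo\in\cE$.
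\end{definition}

Our bounds involve the two quantities
\[
\kappa=\frac{\|\bA\|}{\min_{\bx\in\cE,\,\|\bx\|=1}\|\bA\bx\|},
\qquad
\Gamma=\frac{n\|\bA\|^2}{\|\bA\|_\Fr^2}\in[1,n].
\]
For unit-norm columns, $\Gamma=\|\bA\|^2$. Neither quantity changes when $\bA$ is
rescaled, and $\lambda$ absorbs the rescaling. We therefore assume $\|\bA\|=1$ from
now on.

The layerwise condition of \cite{eamaz} has the following cost.

\begin{proposition}\label{prop:contract}
Let $n\ge2$, $\kappa\ge1$, $\cE=\R^n$ and $\bA=\diag(1,\dots,1,1/\kappa)$, so that
$\Gamma\le2$. A $\frac12$-accurate network with
$\|\delta\bI-\bW_k^\top\bA\|\le1$ for all $k$ has $K\ge\kappa/4$. This remains true
if each layer has its own scale.
\end{proposition}
\begin{proof}
We have $\|\bW_k^\top\be_n\|=\|\bW_k^\top\be_1\|=\|\bW_k^\top\bA\be_1\|\le2$.
Thresholding does not increase norms. For $\xo=\be_n$ this gives
$\|\bx_k\|\le\|\bx_{k-1}\|+2/\kappa$, whereas accuracy requires $\|\bx_K\|\ge1/2$.
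\end{proof}

Our constructions take $\delta=1$ and $\theta_k=0$. Layer $k$ then multiplies the
error $\bx_{k-1}-\xo$ by $\bI-\bW_k^\top\bA$. We call a product of $\ell$ such
matrices with a common scale a \emph{block} of length $\ell$. The task is to find a
short block $\bM$ with $\|\bM\bx\|\le\eps\|\bx\|$ on $\cE$.

\section{Logarithmic Depth: Construction for Every Operator}
An error in a weak singular direction moves the iterate by only about $1/\kappa$
in one layer. That movement can, however, be directed into a strong singular
direction. There, $\mathcal O(\log\kappa)$ expanding layers amplify it until it is
large enough to cancel the original error.

\begin{theorem}\label{thm:all}
For every $\bA$ and $\cE$ as above and every $\eps\in(0,1/2]$, there is an
$\eps$-accurate network with $\delta=1$, zero thresholds, weight matrices of rank
one, and depth
\[
K\le C\,s\log(mn\kappa/\eps).
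\]
\end{theorem}

The construction has two stages.

\textbf{Stage I:} We realize an oblique projection of any norm at logarithmic cost.

\begin{lemma}\label{lem:proj}
Let $\ba\in\R^n\setminus\{\mathbf0\}$, $\nu=\|\ba\|_1$ and $\lambda=1/(5\nu)$. If
$\ba^\top\bz=1$ and $\zeta\in(0,1)$, then $\bI-\bz\ba^\top$ is within $\zeta$ in
norm of a product of at most $C\log(2n\nu\|\bz\|/\zeta)$ matrices
$\bI-\lambda\bu_k\ba^\top$ with sign vectors $\bu_k$.
\end{lemma}

The signs form a redundant digit expansion of $\bz$ whose base is supplied by the
dynamics of the residual. This adapts the ideas of $\beta$-encoders \cite{beta} and
of zooming in quantized control \cite{zoom}.

\textbf{Stage II:} We take $\ba=\bA^\top\bv$ for a sign vector $\bv$, so that the
factors in Lemma~\ref{lem:proj} are one-bit layers. One layer with a single sign of
$\bv$ flipped, followed by a projection, performs a step of Gauss--Jordan
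elimination. At most $s$ such steps are needed. Appendix~\ref{app:all} gives the
proofs of both stages.

\section{Towards Dimension-Free Depth}
Theorem~\ref{thm:all} uses one strong direction as its amplifier. When $\Gamma$ is
bounded, a constant fraction of all directions are strong, and they can work in
parallel.

\begin{theorem}\label{thm:free}
For every $\bA$ with $\|\bA\|=1$ there is a scale $\lambda$, depending only on $n$
and $\Gamma$, with the following property. For every $\cE$ on which $\bA$ is
injective and every $\eps\in(0,1/2]$, there is an $\eps$-accurate network with
scale $\lambda$, $\delta=1$, zero thresholds, and depth
\[
K\le(2\Gamma)^C\log(\kappa/\eps).
\]
\end{theorem}

For the matrix of Proposition~\ref{prop:contract}, this replaces $\kappa/4$ by
$C\log(2\kappa)$. For an $n\times n$ Gaussian matrix, $\Gamma\le5$ and
$\kappa\le n^2$ with probability tending to one \cite{edelman}, so
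$\mathcal O(\log(n/\eps))$ layers recover every $\xo\in\R^n$.

The proof measures quantization errors against the residual.

\begin{definition}
A matrix $\bM$ is \emph{$\eta$-close} to $\bM'$ if
$\|(\bM-\bM')\bx\|\le\eta\|\bA\bx\|$ for all $\bx\in\R^n$.
\end{definition}

\begin{lemma}\label{lem:sim}
Let $\eta\in(0,1/2]$ and $R\ge1$. There is a scale $\lambda$, depending only on
$n,\Gamma,\eta,R$, such that for every $\bX\in\R^{n\times m}$ with $\|\bX\|\le R$,
$\|\bX\bA\|\le1$ and $\|\bA\bX\|\le1$, some block with scale $\lambda$ and length at
most $(2\Gamma R/\eta)^C$ is $\eta$-close to $\exp(\bX\bA)$.
\end{lemma}

This gives only bounded gains at fixed precision, but no more is needed. Set
\begin{equation}\label{eq:par}
J=\lceil2\Gamma\rceil,\qquad R=\sqrt J,\qquad\eta=\frac1{1000J^2},
\end{equation}
and call the blocks of Lemma~\ref{lem:sim} for these values \emph{elementary}. Let
$d$ be the number of singular values of $\bA$ that are at least $1/R$. Since
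$n/\Gamma=\|\bA\|_\Fr^2\le d+n/J$, we have $d\ge n/J$. The next lemma removes $d$
dimensions in one round and controls the conditioning of those that remain.

\begin{lemma}\label{lem:round}
Let $\cU\ne\{\mathbf0\}$ be a subspace on which $\|\bA\bx\|\ge\rho\|\bx\|$, where
$\rho>0$. Let $T,N\ge1$ be integers with $1.9^T\ge5/(\rho\eta)$, and put
$\Lambda=3^{T+1}e^{8\eta N}$. There are a product $\bM$ of $1+T+N$ elementary blocks
and a subspace $\cU'$ such that
\begin{enumerate}
\item[(i)] $\dim\cU'\le\max\{\dim\cU-d,0\}$;
\item[(ii)] $\|\bA\bx\|\ge\frac15e^{-11\eta(T+N)}\rho\|\bx\|$ on $\cU'$;
\item[(iii)] $\|\bM\|\le\Lambda$, and
$\operatorname{dist}(\bM\bx,\cU')\le0.51^N\Lambda\|\bx\|$ for $\bx\in\cU$.
\end{enumerate}
\end{lemma}

The use of instability to reach a target in logarithmic time is familiar from the
control of chaos \cite{chaos}. Our analysis of the expanding phase resembles that
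of the noisy power method \cite{hardt}.

Theorem~\ref{thm:free} can also be combined with thresholds, using weights that do
not depend on the support.

\begin{corollary}\label{cor:st}
Let $\kappa_\bA$ be the ratio of the largest to the smallest nonzero singular value
of $\bA$. Consider $K_0$ iterations
$\tilde\bx_k=\operatorname{ST}_{\theta_k}(\tilde\bx_{k-1}-\bA^+(\bA\tilde\bx_{k-1}-\by))$
from $\tilde\bx_0=\mathbf0$. For $\eps\in(0,1/2]$, some one-bit network of depth at
most $K_0(2\Gamma)^C\log(K_0\kappa_\bA/\eps)$ returns $\tilde\bx_{K_0}$ to within
$\eps\|\xo\|$ for every $\xo\in\R^n$.
\end{corollary}

Lemma~\ref{lem:sim} is proved in Appendix~\ref{app:sim}, and the other results of
this section in Appendix~\ref{app:free}.

\section{Optimality}
The scale is an arbitrary real number and may be very large, so neither counting
bits nor bounding the gain of a layer gives a lower bound directly. We first show
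that a large scale makes the network diverge. For a moderate scale, we show that
each layer adds only a constant to a log-determinant that must reach order
$s\log\kappa$.

\begin{theorem}\label{thm:lower}
Let $m=n=s\ge2$, $\kappa\ge(3s)^{16}$ and $\bA=\diag(1,1/\kappa,\dots,1/\kappa)$.
Suppose that a network \eqref{eq:net}, with any scale, thresholds and
$\delta\in(0,1]$, satisfies $\|\bx_K-\xo\|\le\frac12\|\xo\|$ for all $\xo$ in some
neighborhood of the origin. Then
\[
K\ge\tfrac1{12}\,s\log\kappa .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. With Theorem~\ref{thm:all} it gives the
worst-case depth.

\begin{corollary}
Let $s\ge2$, $\kappa\ge(3s)^{16}$, $1/\kappa\le\eps\le1/2$ and $\cE=\R^s$. The
minimum depth of an $\eps$-accurate network, maximized over $s\times s$ matrices
with condition number $\kappa$, is $\Theta(s\log\kappa)$. The same holds over
positive definite matrices.
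\end{corollary}

The example has $\Gamma\le s$. Hence the factor $\log\kappa$ in
Theorem~\ref{thm:free} cannot be improved, and its prefactor must grow at least
linearly in $\Gamma$. Appendix~\ref{app:lim} lists the limitations of these results.

\appendix

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}
\subsection{Proof of Lemma~\ref{lem:proj}}
After conjugating by a diagonal matrix of signs, we may assume that $\ba\ge0$
entrywise. The product of the first $k$ factors is $\bI-\bz_k\ba^\top$, where
$\bz_0=\mathbf0$, $\rho_0=1$ and
\[
\bz_k=\bz_{k-1}+\lambda\rho_{k-1}\bu_k,\qquad
\rho_k=1-\ba^\top\bz_k=t_k\rho_{k-1},\qquad
t_k=1-\lambda\ba^\top\bu_k\in[\tfrac45,\tfrac65].
\]
The normalized remainder $\bw_k=(\bz-\bz_k)/(\lambda\rho_k)$ satisfies
\[
\bw_k=(\bw_{k-1}-\bu_k)/t_k,\qquad \ba^\top\bw_k/\nu=5 .
\]
Write $\osc(\bw)=\max_jw_j-\min_jw_j$. Since $5$ is a weighted average of the
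entries of $\bw_k$, the condition $\osc(\bw_k)\le4$ implies $\|\bw_k\|_\infty\le9$,
and hence
\begin{equation}\label{eq:rem}
\|(\bz-\bz_k)\ba^\top\|\le9\sqrt n\,\lambda\rho_k\nu\le2\sqrt n\,\rho_k .
\end{equation}

$\bullet$ \textbf{Expansion:} The choice $\bu_k=-\mathbf1$ multiplies the
oscillation by $5/6$ and $\rho$ by $6/5$. Initially the oscillation is at most
$10\nu\|\bz\|$, and $\nu\|\bz\|\ge1$. After $k_0\le C\log(2\nu\|\bz\|)$ such steps
it is at most $4$.

$\bullet$ \textbf{Refinement:} Now repeat the following three steps. In the first,
take $u_j=1$ if $w_j$ is at least the midpoint of the extreme entries of $\bw$, and
$u_j=-1$ otherwise. Then $\osc(\bw-\bu)\le2$. In the other two, take
$\bu=\mathbf1$. After these steps the oscillation is at most $2(5/4)^3<4$, and
$\rho$ has been multiplied by at most $\frac65(\frac45)^2<\frac45$. After
$C(k_0+\log(2n/\zeta))$ repetitions, the right side of \eqref{eq:rem} is at most
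$\zeta$. \qed

\subsection{Elimination}
Choose unit vectors with $\bA\bq=\bp$. Let $\bv=\operatorname{sign}(\bp)$ and
$\ba=\bA^\top\bv$. Since $\ba^\top\bq=\|\bp\|_1\ge1$, we have
$1\le\|\ba\|\le\sqrt m$. Put $\nu=\|\ba\|_1\in[1,\sqrt{mn}]$, $\lambda=1/(5\nu)$ and
$\bu=\operatorname{sign}(\ba)$. Each factor in Lemma~\ref{lem:proj} is a layer with
$\bW_k^\top=\lambda\bu_k\bv^\top$.

$\bullet$ \textbf{First projection:} We choose $\bN_0=\bI-\bz^{(0)}\ba^\top$, with
$\ba^\top\bz^{(0)}=1$ and $\|\bz^{(0)}\|\le2\kappa$, so that
\begin{equation}\label{eq:E1}
\|\bA\bx\|\ge\|\bx\|/(2\kappa)\quad\text{on }\cE_1=\bN_0\cE\subseteq\ba^\perp .
\end{equation}
Let $\ba_\cE$ be the orthogonal projection of $\ba$ onto $\cE$. If
$\|\ba_\cE\|\ge1/(2\kappa)$, take $\bz^{(0)}=\ba_\cE/\|\ba_\cE\|^2$, which gives
$\cE_1\subseteq\cE$. Otherwise take $\bz^{(0)}=\ba/\|\ba\|^2$. For $\bx\in\cE$ we
then have $\|\bN_0\bx-\bx\|\le\|\bx\|/(2\kappa)$, so
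$\|\bA\bN_0\bx\|\ge\|\bx\|/(2\kappa)\ge\|\bN_0\bx\|/(2\kappa)$.

$\bullet$ \textbf{Pivots:} Let the columns of $\bY$ be a basis of $\cE_1$. Choose a
set $\cI$ of $\dim\cE_1\le s$ rows of $\bA\bY$ whose determinant has maximal absolute
value. (If $\cE_1=\{\mathbf0\}$, take $\cI=\emptyset$.) Let $\bff_i$, $i\in\cI$, be
the columns of $\bY((\bA\bY)[\cI,:])^{-1}$. They form a basis of $\cE_1$ with
$(\bA\bff_i)_j=\mathbb I_{i=j}$ for $i,j\in\cI$. Cramer's rule gives
$\|\bA\bff_i\|_\infty\le1$, so $\|\bff_i\|\le2\kappa\sqrt m$ by \eqref{eq:E1}. Define
\[
\bz^{(i)}=\bu/\nu+\tfrac52v_i\bff_i,\qquad
\bN_i=\bigl(\bI-\bz^{(i)}\ba^\top\bigr)\bigl(\bI-\lambda\bu(\bv-2v_i\be_i)^\top\bA\bigr).
\]
The right factor is a one-bit layer with a rank-one weight matrix. Since
$\ba^\top\bz^{(i)}=1$, the range of $\bN_i$ lies in $\ba^\perp$.

For $\bx\in\ba^\perp$, the right factor gives $\bx+2\lambda v_i(\bA\bx)_i\bu$. The
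left factor fixes $\bx$ and maps $\bu$ to $-\frac52\nu v_i\bff_i$. Thus
$\bN_i\bx=\bx-(\bA\bx)_i\bff_i$. For any $\cI'\subseteq\cI$ it follows that
\begin{equation}\label{eq:elim}
\Bigl(\prod_{i\in\cI'}\bN_i\Bigr)\bx=\bx-\sum_{i\in\cI'}(\bA\bx)_i\bff_i,
\qquad\bx\in\ba^\perp .
\end{equation}
In particular, $(\prod_{i\in\cI}\bN_i)\bN_0$ vanishes on $\cE$.

$\bullet$ \textbf{Accumulation of errors:} Every run of consecutive factors in this
product has norm at most $D=(2mn\kappa)^C$. Indeed, the factor applied first has norm
polynomial in $mn\kappa$ and maps into $\ba^\perp$, and the others act by
\eqref{eq:elim}. Put $\zeta=\eps/(2(s+1)D^2)$. By Lemma~\ref{lem:proj}, each of the
at most $s+1$ factors is within $\zeta$ of a block of length at most
$C\log(mn\kappa/\eps)$.

Expand the product of these blocks in their errors. A term with $j$ error factors
contains $j+1$ runs of exact factors, possibly empty. The total error is therefore
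at most
\[
\sum_{j\ge1}\binom{s+1}{j}\zeta^jD^{j+1}
=D\bigl((1+\zeta D)^{s+1}-1\bigr)\le2(s+1)\zeta D^2=\eps .
\]
This proves Theorem~\ref{thm:all}. \qed

\section{Proof of Lemma~\ref{lem:sim}}\label{app:sim}
We use the following form of the Hanson--Wright inequality
\cite[Theorem~2.3]{adamczak}. Let $\bxi$ be a centered random vector such that
$\mathbb P(|\varphi(\bxi)-\E\varphi(\bxi)|\ge r)\le2e^{-r^2/C}$ for every convex
$1$-Lipschitz $\varphi$ and every $r>0$. Then, for every matrix $\bF$,
\begin{equation}\label{eq:HW}
\mathbb P\bigl(|\bxi^\top\bF\bxi-\E\bxi^\top\bF\bxi|\ge r\bigr)
\le2\exp\bigl(-c\min\{r^2/\|\bF\|_\Fr^2,\ r/\|\bF\|\}\bigr).
\end{equation}
The concentration hypothesis holds for $1$-Lipschitz images of a standard Gaussian
vector and, by Talagrand's inequality, for independent entries in $[-2,2]$; see
\cite[Section~2]{adamczak}. It also gives subgaussian tails for linear forms.

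For $\bY\in\R^{n\times m}$, let $\|\bY\|_\bA$ be the norm of $\bY$ restricted to
$\ran\bA$. Then $\|\bY\bA\bx\|\le\|\bY\|_\bA\|\bA\bx\|$. Moreover,
$\|\bY\|_\bA\le2\max|\bu^\top\bY\bv|$, where $\bu$ and $\bv$ range over
$\frac14$-nets of the unit spheres of $\R^n$ and $\ran\bA$. These nets can be chosen
to contain at most $9^{2n}$ pairs.

In high dimension we use pairs of opposite layers, whose first-order terms cancel:
\begin{equation}\label{eq:pair}
(\bI-\lambda\bB\bA)(\bI+\lambda\bB\bA)=\bI-\lambda^2(\bB\bA\bB)\bA .
\end{equation}
The same cancellation is used with scalar step sizes in, for example,
\cite{shugart}. Here we design a random sign matrix $\bB$ for which $\bB\bA\bB$ has
approximately a prescribed mean.

\subsection{An Averaging Statement}
Fix $\gamma\in(0,1/2]$ and put
\[
\beta=\frac{\gamma}{256\Gamma^2},\qquad c_*=\frac{\beta^2}{2\Gamma^2},\qquad
n_0=\Bigl(\frac{16}{\gamma c_*}\Bigr)^2 .
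\]
For a sign matrix $\bB_t\in\R^{n\times m}$, write $\bY_t=\bB_t$ if $n<n_0$, and
$\bY_t=-\bB_t\bA\bB_t/n$ otherwise.

We claim that there are an integer $L$ and numbers $b\ge1\ge c_0>0$ with the
following properties. They depend only on $n,\Gamma,\gamma$, and
$L,b,1/c_0\le(2\Gamma/\gamma)^C$. For every $\bX$ with $\|\bX\|\le1$, some sign
matrices $\bB_1,\dots,\bB_L$ satisfy
\begin{equation}\label{eq:avg}
\Bigl\|\frac1L\sum_t\bY_t-c_0\bX\Bigr\|_\bA\le\frac{\gamma c_0}2,
\qquad\frac1L\sum_t\|\bY_t\|_\bA\le b .
\end{equation}

$\bullet$ \textbf{The case $n<n_0$:} Draw all signs independently with
$\E\bB_t=\bX$. Bounding $\|\cdot\|_\bA$ by the Frobenius norm on $\ran\bA$ gives
$\E\|\frac1L\sum_t\bB_t-\bX\|_\bA^2\le n^2/L$ and $\E\|\bB_t\|_\bA^2\le2n^2$. Take
$c_0=1$, $b=3n$ and $L=\lceil16n^2/\gamma^2\rceil$. By Markov's inequality,
\eqref{eq:avg} fails with probability at most $\frac14+\frac29<1$.

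$\bullet$ \textbf{The case $n\ge n_0$, expectation:} Take $c_0=c_*$. Let
$\tau=\|\bA\|_\Fr^2=n/\Gamma$ and
\[
\bZ=-\frac1{2\Gamma}\Bigl(\bX-\frac{\tr(\bX\bA)}{2\tau}\bA^\top\Bigr).
\]
Since $|\tr(\bX\bA)|\le n$, we have $\|\bZ\|\le1$. Direct substitution gives
$\tau\bZ+\tr(\bZ\bA)\bA^\top=-\tau\bX/(2\Gamma)$.

Let $\bG\in\R^{n\times m}$ have independent standard Gaussian entries, and put
\[
\bH=\beta(\bG+\bA^\top\bG^\top\bZ).
\]
The map $\bG\mapsto\bH$ is $2\beta$-Lipschitz in the Frobenius norm. Expanding the
product, we get
\[
\E[\bH\bA\bH]=\beta^2\bigl(\bA^\top+\tau\bZ+\tr(\bZ\bA)\bA^\top
+\bA^\top\bA\bA^\top\bZ^\top\bZ\bigr).
\]
The first and last terms in the parentheses have norm at most one, so
\begin{equation}\label{eq:mean}
\|\E[\bH\bA\bH]+nc_0\bX\|\le2\beta^2 .
\end{equation}

Let $\bPhi$ be $\bH$ with its entries clipped to $[-1,1]$, and let
$\bPsi=\bH-\bPhi$. Both are centered, by symmetry. Chebyshev's inequality gives
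$\mathbb P(|H_{ij}|>1)\le4\beta^2$. For $\|\bF\|_\Fr=1$, the Gaussian Poincar\'e
inequality $\operatorname{Var}f\le\E\|\nabla f\|^2$ shows that
$\E\langle\bF,\bH\rangle^2$ and $\E\langle\bF,\bPhi\rangle^2$ are at most $4\beta^2$,
and that
\[
\E\langle\bF,\bPsi\rangle^2\le4\beta^2\sum_{i,j}F_{ij}^2\,\mathbb P(|H_{ij}|>1)
\le16\beta^4 .
\]
Write a singular value decomposition $\bA=\sum_j\sigma_j\bp_j\bq_j^\top$, with at
most $n$ terms. For unit $\bu,\bv$, the Cauchy--Schwarz inequality yields
\[
|\E\,\bu^\top\bPsi\bA\bH\bv|
\le\sum_j\E\bigl|(\bu^\top\bPsi\bp_j)(\bq_j^\top\bH\bv)\bigr|\le8\beta^3n .
\]
The same bound holds for $\bPhi\bA\bPsi$. Since
$\bH\bA\bH-\bPhi\bA\bPhi=\bPsi\bA\bH+\bPhi\bA\bPsi$,
\begin{equation}\label{eq:clip}
\|\E[\bH\bA\bH]-\E[\bPhi\bA\bPhi]\|\le16\beta^3n .
\end{equation}

$\bullet$ \textbf{The case $n\ge n_0$, sampling:} Take independent copies
$\bPhi_1,\dots,\bPhi_L$. Given them, draw independent signs with conditional mean
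$\bPhi_t$ to form $\bB_t$, and put $\bD_t=\bB_t-\bPhi_t$. The vector $(\bPhi_t)_t$
satisfies the hypothesis of \eqref{eq:HW}. So does $(\bD_t)_t$, conditionally on
$(\bPhi_t)_t$. For $C$ large enough, each of the following events has probability at
least $0.9$:
\begin{align}
\textstyle\sum_t\bigl(\|\bPhi_t\|_\bA^2+\|\bD_t\|_\bA^2\bigr)&\le CLn,\label{eq:e1}\\
\textstyle\bigl\|\sum_t\bigl(\bPhi_t\bA\bPhi_t-\E[\bPhi\bA\bPhi]\bigr)\bigr\|_\bA
&\le Cn\sqrt L,\label{eq:e2}\\
\textstyle\bigl\|\sum_t\bigl(\bD_t\bA\bD_t-\E[\bD_t\bA\bD_t\mid\bPhi_t]\bigr)\bigr\|_\bA
&\le Cn\sqrt L,\label{eq:e3}\\
\textstyle\bigl\|\sum_t(\bPhi_t\bA\bD_t+\bD_t\bA\bPhi_t)\bigr\|_\bA
&\le\textstyle C\bigl(n\sum_t\|\bPhi_t\|_\bA^2\bigr)^{1/2}.\label{eq:e4}
\end{align}
For \eqref{eq:e1}, subgaussian tails and a union bound over the nets give
$\E\|\bPhi_t\|_\bA^2\le Cn$ and $\E\|\bD_t\|_\bA^2\le Cn$, and Markov's inequality
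applies.

For \eqref{eq:e2} and \eqref{eq:e3}, fix a pair $(\bu,\bv)$ in the nets. The
quadratic form $\sum_t\bu^\top\bPhi_t\bA\bPhi_t\bv$ has a block-diagonal matrix with
$L$ blocks, each equal to
$\sum_j\sigma_j\operatorname{vec}(\bu\bp_j^\top)\operatorname{vec}(\bq_j\bv^\top)^\top$.
This matrix has norm at most $1$ and squared Frobenius norm at most $Ln$. Apply
\eqref{eq:HW} with $r=Cn\sqrt L$ and take a union bound. The same form appears in
\eqref{eq:e3}.

For \eqref{eq:e4}, the form associated with $(\bu,\bv)$ is linear in $(\bD_t)_t$, and
its coefficient vector has squared norm at most $4\sum_t\|\bPhi_t\|_\bA^2$.
Conditional subgaussian tails and a union bound give the estimate.

Fix an outcome in all four events. The $(i,j)$ entry of
$\E[\bD_t\bA\bD_t\mid\bPhi_t]$ is $(1-(\bPhi_t)_{ij}^2)A_{ji}$, so this matrix has
norm at most $\|\bA\|_\Fr\le\sqrt n$. Combining \eqref{eq:mean}--\eqref{eq:e4},
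\[
\Bigl\|\frac1L\sum_t\bY_t-c_0\bX\Bigr\|_\bA
\le16\beta^3+\frac2{\sqrt n}+\frac C{\sqrt L}.
\]
The first two terms are each at most $\gamma c_0/8$. The last is at most
$\gamma c_0/4$ for $L=\lceil(4C/(\gamma c_0))^2\rceil$. Finally,
$\|\bY_t\|_\bA\le\|\bB_t\|_\bA^2/n$, so \eqref{eq:e1} gives the second part of
\eqref{eq:avg} with an absolute constant $b$. The claim follows.

\subsection{From Averages to Blocks}
Put $h=\gamma c_0^2/(2b^2)\le\gamma$ and $\mu=h/(Lc_0)$. Take $\lambda=\mu$ if
$n<n_0$, and $\lambda=\sqrt{\mu/n}$ otherwise. Then $\bI+\mu\bY_t\bA$ is a single
layer in the first case and a pair \eqref{eq:pair} in the second.

Let $\|\bX\|\le1$ and choose the signs as in \eqref{eq:avg}. Set
$w=\mu Lb=hb/c_0\le1$. In $\prod_t(\bI+\mu\bY_t\bA)\bx$, the terms of order at least
two have total norm at most
\[
(e^w-1-w)\|\bA\bx\|\le w^2\|\bA\bx\|=\tfrac12\gamma h\|\bA\bx\|.
\]
The first-order term differs from $h\bX\bA\bx$ by at most the same amount. Hence a
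block of length at most $2L$ is $\gamma h$-close to $\bI+h\bX\bA$.

Now let $\bX$ be as in Lemma~\ref{lem:sim}. Take $\gamma=\eta/(30R)$ and
$k=\lceil R/h\rceil$, and let $\bM$ be the block just constructed for $\bX/(kh)$. By
the exponential series, $\bM$ is $\zeta$-close to $\bM_*=\exp(\bX\bA/k)$, where
\[
\zeta=\gamma h+R/k^2,\qquad k\zeta\le3R\gamma=\eta/10 .
\]
Thus $\|\bM\|\le e^{1/k}+\zeta\le e^{2/k}$. Also
$\|\bA\bM_*^j\bx\|\le e^{j/k}\|\bA\bx\|$, because $\bA\bM_*=\exp(\bA\bX/k)\bA$. The
identity
\[
\bM^k-\bM_*^k=\sum_{j=0}^{k-1}\bM^{k-1-j}(\bM-\bM_*)\bM_*^j
\]
shows that $\bM^k$ is $e^2k\zeta$-close, and hence $\eta$-close, to $\exp(\bX\bA)$.
Its length is at most $2Lk\le(2\Gamma R/\eta)^C$. \qed

\section{Proof of Theorem~\ref{thm:free}}\label{app:free}
\subsection{Proof of Lemma~\ref{lem:round}}
Let $d'=\min\{d,\dim\cU\}$. Let the columns of $\bV$ be the top $d'$ right singular
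vectors of $\bA$, and put $\bP=\bV\bV^\top$ and $\bP^\perp=\bI-\bP$. Then
$\|\bP\bA^+\|\le R$, $\bP\bA^+\bA=\bP$, and $\bA\bP\bA^+$ is an orthogonal projection.
Call $\|\bP^\perp\bx\|/\|\bP\bx\|$ the \emph{slope} of $\bx$. Fix any subspace
$\cF\subseteq\cU$ of dimension $d'$.

$\bullet$ \textbf{Transfer:} Choose a basis matrix $\bY$ of $\cF$ such that $\bA\bY$
has orthonormal columns. Write $\bV^\top\bY=\bO\bH$, with $\bO$ orthogonal and $\bH$
positive semidefinite. Let $\bX=\frac12\bV\bO(\bA\bY)^\top$, and let $\bM_0$ be an
elementary block that is $\eta$-close to $\exp(\bX\bA)$. For every $\bx$,
\begin{equation}\label{eq:kick}
\|\bM_0\bx-\bx\|\le(e^{1/2}-1+\eta)\|\bA\bx\|\le\tfrac23\|\bA\bx\| .
\end{equation}
So $\bM_0$ changes both $\|\bx\|$ and $\|\bA\bx\|$ by factors in $[\frac13,\frac53]$.

For $\bff=\bY\bc$ we have $\|\bA\bff\|=\|\bc\|$ and
$\bV^\top(\bff+\bX\bA\bff)=\bO(\bH+\frac12\bI)\bc$. Consequently
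\[
\|\bP\bM_0\bff\|\ge\bigl(\tfrac12-(e^{1/2}-\tfrac32)-\eta\bigr)\|\bA\bff\|
\ge\tfrac13\|\bA\bff\| .
\]
For nonzero $\bff\in\cF$, the vector $\bx=\bM_0\bff$ therefore has slope at most
$5/\rho$ and satisfies
\begin{equation}\label{eq:cone}
\|\bA\bx\|\le5\|\bP\bx\| .
\end{equation}

$\bullet$ \textbf{Amplification:} Lemma~\ref{lem:sim} with $\bX=(\log2)\bP\bA^+$
gives an elementary block $\bM_+$ that is $\eta$-close to $\bI+\bP$. If $\bx$
satisfies \eqref{eq:cone}, then $\bx'=\bM_+\bx$ is within $5\eta\|\bP\bx\|$ of
$\bx+\bP\bx$. Hence
\[
\|\bP\bx'\|\ge1.9\|\bP\bx\|,\qquad
\|\bA\bx'\|\le(6+5\eta)\|\bP\bx\|\le5\|\bP\bx'\| .
\]
So \eqref{eq:cone} is preserved, and a slope $q$ becomes at most $(q+5\eta)/1.9$.

Put $\bM_\uparrow=\bM_+^T\bM_0$. Then $\bP\bM_\uparrow$ maps $\cF$ bijectively onto
$\ran\bP$. Every slope in $\bM_\uparrow\cF$ is at most
$1.9^{-T}\cdot5/\rho+5\eta/0.9\le7\eta$.

$\bullet$ \textbf{Decay:} The current image of $\cF$ is thus a graph
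\begin{equation}\label{eq:graph}
\{\bz+\bS\bz:\bz\in\ran\bP\},\qquad\bS=\bP^\perp\bS\bP,\quad\|\bS\|\le7\eta .
\end{equation}
Take $\bX=-(\log2)(\bP+2\bS)\bP\bA^+$. It satisfies the hypotheses of
Lemma~\ref{lem:sim}, since $(\log2)(1+14\eta R)\le1$. The matrix $\bP+2\bS$ is
idempotent, so
\[
\exp(\bX\bA)=\bI-\tfrac12\bP-\bS .
\]
This matrix maps $\bx=\bz+\bS\bz$ to $\bz/2$. The corresponding elementary block adds
an error of norm at most $\eta\|\bx\|\le1.1\eta\|\bz\|$. The new vector has norm at
most $0.51\|\bx\|$ and slope at most $1.1\eta/(0.5-1.1\eta)\le7\eta$. The new image
therefore has the form \eqref{eq:graph} again.

Perform $N$ such steps, updating $\bS$ each time. Let $\bM$ be the product of these
blocks with $\bM_\uparrow$. Each of the $N$ blocks has norm at most $1+8\eta$, and
$\|\bM_\uparrow\|\le\frac53(2+\eta)^T$. Hence $\|\bM\|\le\Lambda$.

$\bullet$ \textbf{The remaining directions:} Let
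\[
\cG=\{\bx\in\cU:\bP\bM_\uparrow\bx=\mathbf0\},\qquad\cU'=\bM\cG .
\]
Then $\cU=\cF\oplus\cG$, which gives (i). Write $\bx=\bff+\bg$ accordingly. Since
$\bP\bM_\uparrow\bff=\bP\bM_\uparrow\bx$, the slope bound gives
$\|\bM_\uparrow\bff\|\le1.1\|\bM_\uparrow\bx\|\le3^{T+1}\|\bx\|$. Thus
$\|\bM\bff\|\le0.51^N\Lambda\|\bx\|$, which completes (iii).

For (ii), let $\bD$ be $2\eta$-close to $\bI-\frac12\bP-\bS$, with $\bS$ as in
\eqref{eq:graph}. If $\|\bP\bx\|\le5\eta\|\bA\bx\|$, then
\begin{equation}\label{eq:slow}
\|\bD\bx-\bx\|\le5\eta\|\bA\bx\|,\qquad
\|\bP\bD\bx\|\le4.5\eta\|\bA\bx\|\le5\eta\|\bA\bD\bx\| .
\end{equation}
So $\bD$ preserves this condition on $\bx$. It changes the ratio
$\|\bA\bx\|/\|\bx\|$, in either direction, by a factor of at most
$(1+5\eta)/(1-5\eta)\le e^{11\eta}$.

The $N$ decay blocks are such matrices $\bD$. So is $\bM_+^{-1}$, with
$\bS=\mathbf0$. Indeed, $\|\bM_+^{-1}\|\le1/(1-\eta)\le2$,
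$\|\bA(\bI-\frac12\bP)\bx\|\le\|\bA\bx\|$, and
\[
\bM_+^{-1}-(\bI-\tfrac12\bP)=\bM_+^{-1}(\bI+\bP-\bM_+)(\bI-\tfrac12\bP).
\]
For nonzero $\bg\in\cG$, start from $\bM_\uparrow\bg$, which lies in $\ker\bP$. Apply
\eqref{eq:slow} backward $T$ times to reach $\bM_0\bg$, and forward $N$ times to reach
$\bM\bg$. The ratios at these two vectors differ by a factor of at most
$e^{11\eta(T+N)}$. By \eqref{eq:kick}, the ratio at $\bM_0\bg$ is at least $\rho/5$.
This proves (ii). \qed

\subsection{Combining the Rounds}
Use the parameters \eqref{eq:par}, and set
\[
T=\Bigl\lceil2\log\frac{5^{J+1}\kappa}{\eta\eps}\Bigr\rceil,\qquad N=10JT .
\]
Apply Lemma~\ref{lem:round} to $\cU=\cE$, then to $\cU'$, and so on until the
subspace is zero. Since $d\ge n/J$, this takes at most $J$ rounds. We have
$11\eta(T+N)J\le0.121\,T$, so (ii) gives $\rho\ge5^{-J}e^{-0.121T}/\kappa$ in every
round. As $\log1.9>0.64$, the hypothesis $1.9^T\ge5/(\rho\eta)$ holds throughout.

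Follow a unit vector of $\cE$. After each round, split it into its orthogonal
projection onto $\cU'$ and a remainder, and continue with the projection. The last
projection is zero. By (iii), each remainder contributes at most $0.51^N\Lambda^J$ to
the final vector. Since $\Lambda\le e^{3T}$ and $0.51^N\le e^{-6JT}$, the final norm is
at most
\[
Je^{-3JT}\le e^{-T}\le\eps .
\]
All blocks have the same scale. Their total length is at most
$J(1+T+N)(2\Gamma R/\eta)^C$, which is at most $(2\Gamma)^{C}\log(\kappa/\eps)$ after
enlarging $C$. \qed

\subsection{Proof of Corollary~\ref{cor:st}}
Apply Theorem~\ref{thm:free} with $\cE=(\ker\bA)^\perp$ and accuracy
$\eps'=\eps/(3K_0^2)$. Every block is the identity on $\ker\bA$, so the resulting
block satisfies $\|\bM-(\bI-\bA^+\bA)\|\le\eps'$. Repeat it $K_0$ times, with threshold
$\theta_k$ in the last layer of the $k$-th copy.

Soft thresholding is $1$-Lipschitz and fixes zero, so
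$\|\tilde\bx_k\|\le k\|\xo\|$. The distance $\Delta_k$ between $\tilde\bx_k$ and the
output of the $k$-th copy therefore satisfies
$\Delta_k\le(1+\eps')\Delta_{k-1}+\eps'K_0\|\xo\|$. Hence
$\Delta_{K_0}\le e\,\eps'K_0^2\|\xo\|\le\eps\|\xo\|$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
$\bullet$ \textbf{Removing the thresholds:} For all sufficiently small $\xo$, every
layer with $\theta_k>0$ outputs zero. The layers after the last such layer form a
linear network started at zero. By homogeneity, it is $\frac12$-accurate on all of
$\R^n$. We may therefore assume that all thresholds vanish.

Write $\bW_k^\top=\lambda\bB_k$. Then $\by-\bA\bx_k=\bR_k\by$ and $\bx_K=\bZ\by$,
where $\bR_0=\bI$ and
\begin{equation}\label{eq:res}
\bR_k=(1-\delta)\bI+\delta\bR_{k-1}-\lambda\bA\bB_k\bR_{k-1},\qquad
\bZ=\lambda\sum_{k=1}^K\delta^{K-k}\bB_k\bR_{k-1}.
\end{equation}

$\bullet$ \textbf{The scale is at most $6$:} Suppose that $\lambda>6$, and take
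$\xo=\by=\be_1$. Let $p_k$ be the absolute value of the first entry of $\bR_k\be_1$,
and let $w_k$ be the $\ell_1$ norm of its other entries. We show by induction that
$p_k\ge1$ and $w_k\le p_k/2$. This holds for $k=0$. If it holds for $k-1$, then
\eqref{eq:res} and $\kappa\ge18n$ give
\begin{align*}
p_k&\ge\lambda(p_{k-1}-w_{k-1})-p_{k-1}\ge\lambda p_{k-1}/3,\\
w_k&\le w_{k-1}+\frac{\lambda n}{\kappa}(p_{k-1}+w_{k-1})
\le\Bigl(\frac12+\frac\lambda{12}\Bigr)p_{k-1}\le\lambda p_{k-1}/6 .
\end{align*}
This completes the induction. It gives $\|\bx_K-\xo\|\ge p_K\ge1$, which contradicts
accuracy. Hence $\lambda\le6$.

$\bullet$ \textbf{The determinant bound:} Suppose that $K<\frac1{12}n\log\kappa$.
Since $\log\kappa<3\kappa^{1/8}$, $9n^2\le\kappa^{1/8}$ and $\log20<3$,
\begin{equation}\label{eq:small}
36nK<\kappa^{1/4},\qquad20^{K/n}<\kappa^{1/4}.
\end{equation}
We use a determinant potential of the kind common in linear bandits \cite{bandit}.
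Let $\br_{k,i}^\top$ be row $i$ of $\bR_k$, and define
\[
\bG_0=n^2\bI,\qquad\bG_k=\bG_{k-1}+\br_{k,1}\br_{k,1}^\top,\qquad
|\bv|_k=(\bv^\top\bG_k^{-1}\bv)^{1/2}.
\]
These norms are nonincreasing in $k$. They satisfy $|\be_i|_k\le1/n$ and
$|\br_{k,1}|_k\le1$.

Put $\omega_k=\sum_{i>1}|\br_{k,i}|_k$, so that $\omega_0\le1$. If $\omega_{k-1}\le2$,
every row of $\lambda\bB_k\bR_{k-1}$ has $|\cdot|_{k-1}$-norm at most $18$. In that
case \eqref{eq:res} gives
\[
\omega_k\le(1-\delta)+\delta\omega_{k-1}+18n/\kappa .
\]
By induction and \eqref{eq:small}, $\omega_k\le1+18nk/\kappa\le2$ for all $k\le K$.
The first row of \eqref{eq:res} now gives $|\br_{k,1}|_{k-1}\le19$. Therefore
\[
\det\bG_k=\bigl(1+|\br_{k,1}|_{k-1}^2\bigr)\det\bG_{k-1}\le20^2\det\bG_{k-1}.
\]
Every row of $\bZ$ has $|\cdot|_K$-norm at most $18K$. Hadamard's inequality for
$\bZ\bG_K^{-1/2}$ yields
\[
|\det\bZ|\le(18K)^n(\det\bG_K)^{1/2}\le(18nK)^n\,20^K .
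\]
On the other hand, $\|\bZ\bA-\bI\|\le\frac12$ implies
$|\det\bZ|\ge2^{-n}\kappa^{n-1}\ge(\sqrt\kappa/2)^n$. Thus
$\sqrt\kappa\le36nK\cdot20^{K/n}$, which contradicts \eqref{eq:small}. \qed

\section{Limitations and Future Work}\label{app:lim}
Our weights are built for one operator. The theory in \cite{eamaz} also treats a
sensing matrix that varies between samples, and we make no claim for that setting.
We do not analyze measurement noise or the rounding of activations, both of which
expanding layers can amplify. We also do not show that quantization-aware training
finds networks of this kind. The constants in Theorem~\ref{thm:free} are large and
have not been optimized.

The lower bound concerns relative error, and it matches Theorem~\ref{thm:all} when
$\kappa\ge(3s)^{16}$ and $\eps\ge1/\kappa$. Three questions remain open: the optimal
dependence on much smaller $\eps$, the optimal power of $\Gamma$ in
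Theorem~\ref{thm:free}, and whether thresholds can reduce the depth when only an
absolute error bound on bounded signals is required.

\end{document}
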